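# Feedback Reduces Generic Nonlinear Time-Delay Systems to ODEs near an Equilibrium: Sliding Surfaces and Finite-Time Safe Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider time-invariant nonlinear retarded systems with $n$ states that are smooth near an equilibrium. Point and distributed state delays of length at most $\Delta$ are arbitrary. We impose two rank conditions on the linearization: spectral controllability, and controllability of the pair formed by the coefficient of $x(t-\Delta)$ and the input matrix. They hold on an open dense set, even with one input. Under these conditions, a static feedback of any prescribed finite smoothness makes every small solution, from time $(n-1)\Delta$ on, an exact function of the state of an $n$-dimensional linear ODE with prescribed stable spectrum. With one additional scalar state, a time-invariant controller of the same smoothness brings all small solutions to rest in any time greater than $(n-1)\Delta$. For controllers of memory $\Delta$, the rank conditions are necessary if either conclusion is to hold for all systems with the given linearization. Both constructions yield local transversal sliding surface functionals whose sliding motion is known exactly. Finally, suppose that the equilibrium is interior to the safe set, and that a given safe stabilizing feedback is $C^1$ near the equilibrium and stabilizes the linearization. We modify it in an arbitrarily small ball, using the additional state, so that convergence takes finite time on its whole safe domain of attraction.

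## 1. Introduction

Safe stabilization asks for a controller that drives the state to an equilibrium without leaving a prescribed set. For delay-free systems, control Lyapunov and barrier functions provide both design tools and converse theorems [2, 3]. Versions of these tools for time-delay systems appear in [1, 4, 5]. In particular, Ren, Jungers and Dimarogonas [1] combine a Lyapunov and a barrier certificate into one scalar sliding surface functional $\mathbf U$. Under a transversality condition, their controller drives $\mathbf U$ to zero in finite time.

This leaves open what happens on the surface. Without delay, a sliding surface is useful because the motion on it is an ODE of order $n-1$ that the designer can choose [6]. With delay, the set $\{\mathbf U=0\}$ is still infinite-dimensional, and the proof of [1, Theorem 8] does not analyse the motion inside it. One could try a nonnegative $\mathbf U$ that vanishes only at the origin, so that reaching the surface means coming to rest. The origin is then a minimum of $\mathbf U$, and transversality fails there. We therefore ask whether a single transversal constraint can remove all but finitely many degrees of freedom of a nonlinear time-delay system, or even bring it to rest.

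For linear systems this is the finite spectrum assignment problem of Manitius and Olbrot [7]. It was solved for spectrally controllable systems with commensurate delays in [8, 9]. For linear systems of this kind, Metel'skii [10] obtained exact damping by dynamic feedback, using pointwise degeneracy in the sense of Popov [11]. The closest nonlinear work is that of Oguchi and coauthors [12, 13], who assign a finite spectrum and build sliding surfaces for systems that admit a linearizing transformation. Fixed-time convergence through delayed feedback is also known for triangular and linear delay-free plants, with time-varying gains [14, 15]. Open-loop null controllability is studied in [16, 17]. Finite-dimensional invariant manifolds exist under weak hypotheses [18], but solutions generally approach them only asymptotically. We know of no earlier exact reduction by feedback for an open dense class of underactuated nonlinear time-delay systems.

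Our first contribution is such a reduction near the equilibrium. Under two generic rank conditions on the linearization, a static $C^r$ feedback places every small solution exactly on an $n$-dimensional manifold in a fixed time, and makes the closed loop $C^r$-conjugate to its linearization (Theorem 6). The smooth nonlinear terms are unrestricted, and the delays need not be commensurate. One additional controller state gives exact rest in a fixed time (Theorem 8). For controllers of memory $\Delta$, the rank conditions characterize the linearizations for which these conclusions hold whatever the nonlinear terms are (Theorem 11). Among $C^1$ controllers, the dimension $n$, the additional state and, for one input, the time $(n-1)\Delta$ cannot be improved (Proposition 12).

Our second contribution answers the question above under the same conditions. We construct local transversal sliding surface functionals whose sliding motion becomes a prescribed stable ODE of order $n-1$ or, with the additional state, comes to rest (Theorem 9). We then attach the local controllers to any safe stabilizing feedback that is $C^1$ near an interior equilibrium and stabilizes the linearization. This requires no switching and loses none of the safe domain of attraction (Theorem 10).

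The proof rests on one observation. Solutions of a retarded system gain one derivative per delay interval. In function spaces graded in the same way, each small history has exactly one small continuation that joins a prescribed $n$-parameter family of trajectories at time $(n-1)\Delta$. Uniqueness turns this continuation into a time-invariant feedback.

Several ingredients are borrowed. The rank conditions resemble those of Rabah and Sklyar for linear neutral systems [19]. The scalar parametrization follows canonical forms and flat outputs of linear distributed systems [20, 21]. The target family solves regulator equations [22]. Obtaining a feedback from a terminal constraint is the principle of receding horizon control [23].

Section 2 states the problem. Section 3 treats the linearization, and Section 4 constructs the nonlinear controllers. Section 5 covers sliding surfaces, safety and sharpness. Section 6 gives two applications, and Section 7 concludes.

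## 2. Problem Formulation

Fix $\Delta>0$. Let $X:=C([-\Delta,0],\mathbb R^n)$ with the supremum norm $\|\cdot\|$, and let $x_t(\theta):=x(t+\theta)$. Smoothness on Banach spaces is in the Fréchet sense, and derivatives at the ends of an interval are one-sided. A hat denotes the Laplace transform and $*$ denotes convolution. The time derivative $\partial$ is identified with the derivative of the Dirac mass. For scalar $\eta$ we write $\mathrm j\eta:=(\eta,\dot\eta,\dots,\eta^{(n-1)})$, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. "Small" means in a sufficiently small ball about the origin. The constant $C$ may change from line to line.

We use the standard theory of retarded equations [24]. We also use the omega lemma [25]: composition with a $C^\infty$ map between open subsets of Banach spaces is a $C^\infty$ operator on spaces of $C^j$ maps from a compact interval or a closed Euclidean ball.

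As in [1], the system is
$$\dot x(t)=f(x_t)+g(x_t)u(t),\qquad x_0=\xi\in X,\qquad u(t)\in\mathbb R^m. \tag{1}$$
The functionals $f$ and $g$ are locally Lipschitz and $f(0)=0$. We assume throughout that they are $C^\infty$ near the origin. This covers smooth functions of constant point delays and of distributed delays. It does not cover time-varying or state-dependent delays.

Let $L:=Df(0)$ and $B:=g(0)$. There is a matrix measure $\mu$ on $[0,\Delta]$ with $Lx_t=(\mu*x)(t)$. Put
$$A:=\mu(\{\Delta\}),\qquad D(s):=sI-\hat\mu(s),\qquad T:=(n-1)\Delta .$$
Thus $A$ is the coefficient of $x(t-\Delta)$ in the linearization. Throughout, $P$ is a real monic Hurwitz polynomial of degree $n$ and $\Lambda$ is its companion matrix. The equation $P(\partial)\eta=v$ then reads $\partial\,\mathrm j\eta=\Lambda\,\mathrm j\eta+e_nv$.

**Definition 1.** Let $r\ge1$ be an integer. A $C^r$ feedback $u=k(x_t)$, defined near $0$ with $k(0)=0$, is *exactly reducing* for $(r,P)$ if it makes (1) locally exponentially stable and the following holds. There are $C^r$ maps $Z:X\to\mathbb R^n$ and $\pi:\mathbb R^n\to\mathbb R^n$, defined near $0$ and vanishing there, such that for all small $\xi$,
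$$Z(x_t)=e^{\Lambda t}Z(\xi)\quad(t\ge0),\qquad x(t)=\pi(Z(x_t))\quad(t\ge T). \tag{2}$$
In addition, the map $\psi(z)(\theta):=\pi(e^{\Lambda\theta}z)$ satisfies $Z\circ\psi=\mathrm{Id}$.

The image of $\psi$ is then an $n$-dimensional submanifold of $X$, and it contains $x_t$ for all $t\ge n\Delta$.

**Definition 2.** Let $h\in(0,\Delta]$. Consider a controller
$$u=k_{\mathsf d}(x_t,\zeta_t),\qquad \dot\zeta=\kappa(x_t,\zeta_t),\qquad \zeta_t\in C([-\Delta,0],\mathbb R), \tag{3}$$
where $k_{\mathsf d}$ and $\kappa$ are $C^r$ near $0$ and vanish there. It is *deadbeat* for $(r,h)$ if the closed loop is locally exponentially stable and $x(t)=0$ for all $t\ge T+h$ and all small $(x_0,\zeta_0)$.

The controller state needs no special initialization. Our standing hypothesis concerns only the linearization.

**Assumption 1.**

- (R1) $\operatorname{rank}[D(s),B]=n$ for all $s\in\mathbb C$.
- (R2) $\operatorname{rank}[B,AB,\dots,A^{n-1}B]=n$.

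If $\operatorname{rank}B<n$, then (R2) requires $\Delta$ to be an actual point delay of the system. Systems with special structure can violate it, but it is generic.

**Proposition 1.**

(i) *If $(L,B)$ satisfies Assumption 1 and $B\nu\ne0$, then $(L+BK,B\nu)$ satisfies it for a dense set of bounded linear maps $K:X\to\mathbb R^m$.*

(ii) *For all $n,m\ge1$, the pairs $(L,B)$ satisfying Assumption 1 form an open dense set in the norm topology.*

*Proof.* (i) Both conditions are invariant under $L\mapsto L+BK$, so it suffices to find arbitrarily small $K$. Put $b:=B\nu$. By Heymann's lemma [26], $(A+BF,b)$ is controllable for some matrix $F$. The Kalman determinant is a polynomial in $F$, so $F$ can be taken arbitrarily small. After applying the feedback $F\phi(-\Delta)$, we may assume that $(A,b)$ is controllable.

Now take $K\phi=F_0\phi(0)+F_1\phi(-\Delta/2)+F_2\phi(-\Delta/\sqrt2)$, which does not change $A$. Condition (R1) fails for $(L+BK,b)$ exactly when
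$$p\big(D(s)-B(F_0+e^{-s\Delta/2}F_1+e^{-s\Delta/\sqrt2}F_2)\big)=0$$
for some $s$ and some row $p\neq0$ with $pb=0$. At any such solution, (R1) for $(L,B)$ gives $pB\ne0$.

If $s$ is not real, then one of the two exponentials is not real. The left side is therefore a submersion onto $\mathbb C^n$ with respect to the real matrices $F_i$. Up to scaling of $p$, the pairs $(s,p)$ form a manifold of real dimension $2n-2<2n$. By parametric transversality, there is no solution with nonreal $s$ for almost every $(F_0,F_1,F_2)$. For real $s$ we can take $p$ real, and the same argument applies with dimensions $n-1<n$.

(ii) For density, perturb $B$ to have a nonzero column $b$, and apply (i) to $(L,I)$ with $\nu=b$.

Condition (R2) is clearly open. Suppose that $(L_i,B_i)\to(L,B)$, where the limit satisfies Assumption 1, and that $p_i[D_i(s_i),B_i]=0$ with $|p_i|=1$. If $\operatorname{Re}s_i$ is bounded below along a subsequence, then $s_i$ is bounded along it, and a limit contradicts (R1). Otherwise $\operatorname{Re}s_i\to-\infty$, so $e^{s_i\Delta}\hat\mu_i(s_i)\to A$. Then $p_i(s_ie^{s_i\Delta}I-A)\to0$ and $p_iB\to0$. A limit of the $p_i$ is a left eigenvector of $A$ that annihilates $B$, contradicting (R2). ∎

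## 3. Canonical Form of the Linearization

In this section Assumption 1 holds with $m=1$ and $B=b$. We study
$$\dot x=\mu*x+bu. \tag{4}$$

### 3.1. Graded Spaces

For $0\le i\le n$, let $W_i$ be the space of functions $w:[-i\Delta,\infty)\to\mathbb R$ that vanish on $[(n-i)\Delta,\infty)$ and are $C^j$ on $[(j-i)\Delta,\infty)$ for $0\le j<n$. It is a Banach space with the norm
$$\|w\|_{W_i}:=\sum_{j<n}\ \sup_{t\ge(j-i)\Delta}|w^{(j)}(t)|.$$
Two properties follow directly from the definition.

- (W1) The left shifts $w\mapsto w(\cdot+t)$, $t\geq0$, are contractions of $W_i$.
- (W2) Differentiation, and convolution with a measure on $[0,\Delta]$, are bounded maps $W_{i+1}\to W_i$.

In the commutative convolution algebra of compactly supported distributions, define $\mathsf d:=\det(\partial I-\mu)$ and $\mathsf N:=\operatorname{adj}(\partial I-\mu)b$. Their transforms are denoted by $d(s)$ and $N(s)$. Expanding the determinants gives
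$$\mathsf N=\sum_{j<n}\partial^j*\mathsf n_j,\qquad \mathsf d=\partial^n+\sum_{j<n}\partial^j*\mathsf d_j. \tag{5}$$
Here $\mathsf d_j$ is a measure on $[0,(n-j)\Delta]$, and $\mathsf n_j$ is a vector measure on $[0,\tau_j]$ with $\tau_j:=(n-1-j)\Delta$.

Atoms at right endpoints multiply under convolution. Hence the vectors $a_j:=\mathsf n_j(\{\tau_j\})$ satisfy $\sum_j a_js^j=\operatorname{adj}(sI-A)b$. It follows that $a_{n-1}=b$ and $a_{j-1}-Aa_j\in\mathbb Rb$. By (R2), the $a_j$ form a basis of $\mathbb R^n$.

By (W2), convolution with $\mathsf N$ maps $W_n$ to $W_1^n$, and convolution with $\mathsf d$ maps $W_n$ to $W_0$. Since $(\partial I-\mu)*\mathsf N=b\,\mathsf d$, the pair $(x,u)=(\mathsf N*\eta,\mathsf d*\eta)$ solves (4) for $t\ge0$ whenever $\eta$ is smooth or belongs to $W_n$. For $z\in\mathbb R^n$ we put $\eta^z(t):=e_1^\top e^{\Lambda t}z$, so that $P(\partial)\eta^z=0$ and $\mathrm j\eta^z(0)=z$.

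**Lemma 2.**

(i) *$N$ has no zeros, and $\mathsf N*\eta^z$ vanishes on a half-line only if $z=0$.*

(ii) *If $\eta\in W_n$, $a\ge-\Delta$ and $\mathsf N*\eta=0$ on $[a,\infty)$, then $\eta=0$ on $[a-T,\infty)$.*

(iii) *Let $x$ solve (4) with $x_0=0$ and continuous $u$. If $P(\partial)x=0$ on $(T,\infty)$, then $x=0$ and $u=0$.*

*Proof.* (i) If $D(s)$ is invertible, then $N(s)=d(s)D(s)^{-1}b\ne0$. Otherwise (R1) shows that $D(s)$ has rank $n-1$ and that $b$ lies outside its range. This range is the kernel of $\operatorname{adj}D(s)$, so again $N(s)\ne0$.

The $i$th component of $\mathsf N*\eta^z$ is $e_1^\top e^{\Lambda t}N_i(\Lambda)z$. If all components vanish on a half-line, observability of $(e_1^\top,\Lambda)$ gives $N_i(\Lambda)z=0$ for every $i$. The common kernel of these matrices is $\Lambda$-invariant. If it were nonzero, it would contain a complex eigenvector of $\Lambda$ whose eigenvalue is a zero of $N$.

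(ii) Suppose that $t_0:=\sup\operatorname{supp}\eta>a-T$. Evaluate $\mathsf N*\eta$ on $[t_0+T-\varepsilon,t_0+T]$ for small $\varepsilon>0$. The terms of (5) with $j\ge1$ vanish there, because $\tau_j\le T-\Delta$. The remaining term gives
$$|a_0|\max_{[t_0-\varepsilon,t_0]}|\eta|\le|\mathsf n_0|\big((T-\varepsilon,T)\big)\max_{[t_0-\varepsilon,t_0]}|\eta|.$$
The total variation on the right tends to zero with $\varepsilon$. So $\eta$ vanishes near $t_0$, a contradiction.

(iii) Extend $x$ and $u$ by zero to negative times. The functions $x$, $\dot x$ and $u$ are exponentially bounded, so $d\hat x=N\hat u$ for large $\operatorname{Re}s$. The distribution $q:=P(\partial)x$ is supported in $[0,T]$. Thus $\hat q=P\hat x$ is entire, and for some $M$,
$$|\hat q(s)|\le C(1+|s|)^M e^{T\max(0,-\operatorname{Re}s)}.$$
For large $\operatorname{Re}s$ we have $\hat q=N\vartheta$ with $\vartheta:=P\hat u/d$. The identities $N_i\hat q_j=N_j\hat q_i$ extend to $\mathbb C$, so by (i) the function $\vartheta$ extends to an entire function. It is a quotient of entire functions of order at most one, and hence has order at most one [27].

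On the imaginary axis and the positive real axis, $N(s)=s^{n-1}(b+O(1/|s|))$. On the negative real axis, $e^{sT}N(s)\to a_0\ne0$ by (5) and dominated convergence. So $\vartheta$ is polynomially bounded on all four half-axes. The Phragmén–Lindelöf theorem in each quadrant, followed by Liouville's theorem, shows that $\vartheta$ is a polynomial.

Finally, $x(0)=0$ gives $\hat x(s)=O(s^{-2})$ as $s\to+\infty$, and therefore $\vartheta(s)=O(1/s)$. Hence $\vartheta=0$, which gives $x=0$ and $u=0$. ∎

### 3.2. Scalar Parametrization of Histories

Let $Y$ be the Banach space of functions $\eta:[-n\Delta,0]\to\mathbb R$ that are $C^j$ on $[(j-n)\Delta,0]$ for $0\le j<n$. If $\eta\in Y$ and $z=\mathrm j\eta(0)$, then $\eta-\eta^z$, extended by zero to $t>0$, belongs to $W_n$.

**Proposition 3.** *The map $\mathcal N:Y\to X$, $\mathcal N\eta:=(\mathsf N*\eta)|_{[-\Delta,0]}$, is an isomorphism.*

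*Proof.* Put $\eta_j(\theta):=\eta^{(j)}(\theta-\tau_j)$ for $\theta\in[-\Delta,0]$. The map $\eta\mapsto(\eta_0,\dots,\eta_{n-1})$ is an isomorphism from $Y$ onto $X$. Indeed, $\eta$ is recovered by integration on successive intervals of length $\Delta$, and the matching conditions fix all constants.

Let $\tilde\eta_j$ equal $\eta_j-\eta_j(0)$ on $[-\Delta,0]$ and zero on $[0,\infty)$. Then
$$\mathcal N\eta(\theta)=\sum_ja_j\eta_j(\theta)+\sum_j\int_{[0,\tau_j)}\mathsf n_j(d\tau)\,\tilde\eta_j(\theta+\tau_j-\tau)+\sum_j\int_{[0,\tau_j)}\mathsf n_j(d\tau)\,\eta^{(j)}\big(\max(\theta-\tau,-\tau_j)\big).$$
Use the equivalent norm $\sup_\theta e^{\lambda\theta}|\phi(\theta)|$ on $X$, with $\lambda>0$. The first sum is an invertible operator, with bounds independent of $\lambda$. The second has norm at most
$$2\sum_j\int_{[0,\tau_j)}e^{-\lambda(\tau_j-\tau)}|\mathsf n_j|(d\tau),$$
which tends to zero as $\lambda\to\infty$. The third involves only $j\le n-2$, and for these $j$ the function $\eta^{(j)}$ is $C^1$ on $[-\tau_j,0]$. It is therefore compact by the Arzelà–Ascoli theorem. So $\mathcal N$ is Fredholm of index zero.

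Let $\mathcal N\eta=0$, and continue $\eta$ to $t>0$ by $\eta^z$, where $z=\mathrm j\eta(0)$. The solution $x=\mathsf N*\eta$ of (4) has zero history and equals $\mathsf N*\eta^z$ on $[T,\infty)$. Parts (iii), (i) and (ii) of Lemma 2 give in turn $x=0$, $z=0$ and $\eta=0$. Thus $\mathcal N$ is injective, and hence bijective. ∎

Proposition 3 allows us to assign the whole characteristic function. Let $\mathsf e=\partial^n+\sum_{j<n}\partial^j*\mathsf e_j$, where each $\mathsf e_j$ is a real measure on $[0,(n-j)\Delta]$. Then
$$K_{\mathsf e}\phi:=\big((\mathsf d-\mathsf e)*\mathcal N^{-1}\phi\big)(0) \tag{6}$$
is a bounded linear functional. It is an affine function of the $\mathsf e_j$, continuous in total variation. Define the row $\hat K_{\mathsf e}(s)$ by $\hat K_{\mathsf e}(s)v=K_{\mathsf e}(e^{s\cdot}v)$. Since $\mathcal Ne^{s\cdot}=N(s)e^{s\cdot}$, the characteristic function of (4) under $u=K_{\mathsf e}x_t$ is
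$$\det\big(D(s)-b\hat K_{\mathsf e}(s)\big)=d(s)-\hat K_{\mathsf e}(s)N(s)=\hat{\mathsf e}(s). \tag{7}$$
We write $K_P$ for the choice $\mathsf e=P(\partial)$.

To treat nonlinear terms, we must also solve (4) with a source. Define the space of *plans* $\mathcal Z:=\mathbb R^n\times W_1^n\times W_0$, with the shift
$$\mathcal S_t(z,y,v):=\big(e^{\Lambda t}z,\ y(\cdot+t),\ v(\cdot+t)\big).$$
The norm of $\mathcal S_t$ decays exponentially, by (W1) and because the last two components vanish for $t\ge n\Delta$. Put
$$\mathcal L_1(z,y,v):=(\mathsf N*\eta^z+y)|_{[-\Delta,0]},\qquad \mathcal L_2(z,y,v):=\dot y-\mu*y-bv.$$

**Proposition 4.** *The map $\mathcal L_2:\mathcal Z\to W_0^n$ has a bounded right inverse $\mathcal R$ that commutes with the shifts. The map $\mathcal L:=(\mathcal L_1,\mathcal L_2):\mathcal Z\to X\times W_0^n$ is an isomorphism.*

*Proof.* By (R2), there are a matrix $Q$ and a row $q$ with $AQ+bq=I$. For $w\in W_0^n$, let $\mathcal Qw:=(0,-Qw(\cdot+\Delta),-qw)\in\mathcal Z$. Then $\mathcal L_2\mathcal Q=I-\mathcal V$, where
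$$\mathcal Vw(t)=Q\dot w(t+\Delta)-\int_{[0,\Delta)}\mu(d\tau)\,Qw(t+\Delta-\tau).$$
In the equivalent norm $\sum_{j<n}\sup_{t\ge j\Delta}e^{\lambda t}|w^{(j)}(t)|$,
$$\|\mathcal V\|\le|Q|\Big(e^{-\lambda\Delta}+\int_{[0,\Delta)}e^{-\lambda(\Delta-\tau)}|\mu|(d\tau)\Big),$$
which is less than one for large $\lambda$. Both $\mathcal Q$ and $\mathcal V$ commute with the shifts, so we can take $\mathcal R:=\mathcal Q(I-\mathcal V)^{-1}$.

Given $\phi\in X$, let $\eta=\mathcal N^{-1}\phi$ and $z=\mathrm j\eta(0)$. Then
$$\mathcal L\big(z,\ \mathsf N*(\eta-\eta^z),\ \mathsf d*(\eta-\eta^z)\big)=(\phi,0). \tag{8}$$
Together with $\mathcal R$, this proves that $\mathcal L$ is onto.

If $\mathcal L(z,y,v)=0$, then Lemma 2(iii) applies to $x=\mathsf N*\eta^z+y$ and $u=\mathsf d*\eta^z+v$, so both vanish. Since $y=0$ on $[T,\infty)$, Lemma 2(i) gives $z=0$. Hence $y=0$ and $v=0$. ∎

## 4. Exact Reduction of the Nonlinear System

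### 4.1. The Target Family

We first construct the trajectories that all other small trajectories will join. For $m=1$, define $\Pi z:=(\mathsf N*\eta^z)(0)$ and $\Upsilon z:=(\mathsf d*\eta^z)(0)$.

**Lemma 5.** *Let Assumption 1 hold with $m=1$, and let $l\ge1$. There are $C^l$ maps $\pi(z)=\Pi z+o(|z|)$ and $\upsilon(z)=\Upsilon z+o(|z|)$ such that, for small $z$,*
$$x^z(t):=\pi(e^{\Lambda t}z),\qquad u^z(t):=\upsilon(e^{\Lambda t}z)$$
*solve (1) for $t\ge0$.*

*Proof.* Fix $\alpha>l|\Lambda|$. By (7), there is a linear feedback $K'$ with closed-loop characteristic function $(s+\alpha+1)^n$. Its fundamental matrix satisfies $|\Gamma(t)|\le Ce^{-\alpha t}$.

Let $\mathcal B$ be the Banach space of $C^l$ maps $\rho:\mathbb R^n\to\mathbb R^n$ that vanish outside the unit ball and satisfy $\rho(0)=0$ and $D\rho(0)=0$. For $\rho\in\mathcal B$, set
$$\pi_\rho(z):=\Pi z+\int_0^\infty\Gamma(\tau)\rho(e^{-\Lambda\tau}z)\,d\tau,\qquad \psi_\rho(z)(\theta):=\pi_\rho(e^{\Lambda\theta}z),$$
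$$\upsilon_\rho(z):=\Upsilon z+K'\big(\psi_\rho(z)-\psi_0(z)\big).$$
The choice of $\alpha$ allows $l$ differentiations under the integral. Thus $\rho\mapsto(\psi_\rho,\upsilon_\rho)$ is a continuous affine map into the space of $C^l$ maps from the closed unit ball to $X\times\mathbb R$. By variation of constants, $x(t)=\pi_\rho(e^{\Lambda t}z)$ and $u(t)=\upsilon_\rho(e^{\Lambda t}z)$ satisfy
$$\dot x=Lx_t+bu+\rho(e^{\Lambda t}z).$$

The rescaled remainder
$$R(\varepsilon,\phi,u):=\int_0^1Df(\tau\varepsilon\phi)\phi\,d\tau+g(\varepsilon\phi)u-L\phi-bu$$
is smooth and vanishes for $\varepsilon=0$. For each $\varepsilon$, it vanishes together with its $(\phi,u)$-derivative at $(\phi,u)=0$. Let $\beta$ be a smooth function supported in the open unit ball and equal to one near $0$. By the omega lemma and the implicit function theorem at $(\varepsilon,\rho)=(0,0)$, the equation
$$\rho=\beta\,R(\varepsilon,\psi_\rho,\upsilon_\rho)$$
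has a solution $\rho\in\mathcal B$ for some $\varepsilon>0$.

Put $\pi(z):=\varepsilon\pi_\rho(z/\varepsilon)$ and $\upsilon(z):=\varepsilon\upsilon_\rho(z/\varepsilon)$. For small $z$, we have $\beta(e^{\Lambda t}z/\varepsilon)=1$ for all $t\ge0$. The integral in $R$ equals $f(\varepsilon\phi)/\varepsilon$, so $(x^z,u^z)$ solves (1). ∎

### 4.2. Static Feedback Design

The next theorem is the main result.

**Theorem 6.** *Let Assumption 1 hold. For every $r\geq1$ and every $P$, system (1) has an exactly reducing feedback for $(r,P)$, with the following further properties.*

(i) *The linearized closed loop has characteristic function $P$. If $\mathcal T(t)$ is its semigroup, there is a local $C^r$ diffeomorphism $\mathcal H$ of $X$, with $\mathcal H(0)=0$ and $D\mathcal H(0)=I$, such that $\mathcal H(x_t)=\mathcal T(t)\mathcal H(\xi)$ for all $t\ge0$ and all small $\xi$.*

(ii) *For almost every choice of $n$ distinct negative roots of $P$, the map $\pi$ is a local diffeomorphism. In that case $x$ itself satisfies an autonomous ODE in $\mathbb R^n$ for $t\ge T$.*

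*Proof.* By Proposition 1(i), a substitution
$$u=K^\circ x_t+\nu\tilde u \tag{9}$$
produces a single-input system of the form (1) that satisfies Assumption 1. We fix this substitution and assume $m=1$.

**Part 1: each small history has a unique small plan.** Apply Lemma 5 with $l=n+r$. To a small plan $(z,y,v)$, associate $x:=x^z+y$ and $u:=u^z+v$, and define
$$\mathcal G(z,y,v):=\big(x_0,\ t\mapsto\dot x(t)-f(x_t)-g(x_t)u(t)\big).$$
For $j<n$, the functions $\dot x$, $u$ and $t\mapsto x_t\in X$ are all $C^j$ on $[j\Delta,\infty)$. The second component of $\mathcal G$ therefore has the same regularity. It vanishes for $t\ge n\Delta$, where $x_t=x^z_t$ and $u=u^z$. So $\mathcal G$ takes values in $X\times W_0^n$.

The map $z\mapsto(x^z,u^z)$ is $C^r$ into the $C^n$ functions on $[-\Delta,(n+1)\Delta]$. Also, $W_0$ embeds as a closed subspace of $\prod_{j<n}C^j([j\Delta,(n+1)\Delta])$. The omega lemma, applied to each factor, shows that $\mathcal G$ is $C^r$.

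We have $\mathcal G(0)=0$ and $D\mathcal G(0)=\mathcal L$. By Proposition 4 and the inverse function theorem, $\mathcal G$ is a diffeomorphism on a neighbourhood $\mathcal O$ of $0$. For small $\phi$, define
$$\Xi(\phi)=\big(Z(\phi),y^\phi,v^\phi\big):=\mathcal G^{-1}(\phi,0),\qquad k(\phi):=\upsilon(Z(\phi))+v^\phi(0). \tag{10}$$

**Part 2: the feedback follows the plan.** Let $(x,u)$ be the trajectory associated with $\Xi(\xi)$. If $\xi$ is small enough, then $\mathcal S_t\Xi(\xi)\in\mathcal O$ for all $t\ge0$. This shifted plan describes the trajectory $(x(\cdot+t),u(\cdot+t))$, so $\mathcal G(\mathcal S_t\Xi(\xi))=(x_t,0)$. Injectivity of $\mathcal G$ on $\mathcal O$ gives
$$\Xi(x_t)=\mathcal S_t\Xi(\xi). \tag{11}$$
Hence $k(x_t)=u(t)$, and $x$ is the unique closed-loop solution from $\xi$.

Equation (11) gives exponential stability and the first identity in (2). The second holds because $y^\xi=0$ on $[T,\infty)$. Since $\mathcal G(z,0,0)=(\psi(z),0)$, we also have $Z\circ\psi=\mathrm{Id}$.

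**Part 3: conjugacy.** We have $D\Xi(0)\phi=\mathcal L^{-1}(\phi,0)$. From (6), (8) and $P(\partial)\eta^z=0$, it follows that
$$Dk(0)=K_P,\qquad DZ(0)\phi=\mathrm j(\mathcal N^{-1}\phi)(0). \tag{12}$$
By (7), the characteristic function is $P$. The argument of Part 2, applied to (4), shows that $\mathcal L_1\mathcal S_t=\mathcal T(t)\mathcal L_1$ on $\ker\mathcal L_2$. The operator $I-\mathcal R\mathcal L_2$ projects onto $\ker\mathcal L_2$ and commutes with $\mathcal S_t$. Put
$$\mathcal H:=\mathcal L_1(I-\mathcal R\mathcal L_2)\Xi .$$
Then $D\mathcal H(0)=I$, and (11) gives the conjugacy.

**Part 4: the state as a coordinate.** The components of $N$ are linearly independent functions, because $\mathcal N$ is onto. Therefore the analytic function $\det[N(\lambda_1),\dots,N(\lambda_n)]$ is not identically zero. If $P(\lambda_i)=0$, then $\Pi$ maps $(1,\lambda_i,\dots,\lambda_i^{n-1})$ to $N(\lambda_i)$. So $\Pi=D\pi(0)$ is invertible for almost every choice of roots. In that case (2) gives $\dot x=D\pi(\pi^{-1}(x))\Lambda\pi^{-1}(x)$ for $t\ge T$. ∎

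**Remark 1.** Solving the unactuated equations backwards in time costs one derivative per delay interval. This obstructs a direct perturbation argument in a space of uniform regularity. The grading of $W_i$ absorbs exactly this loss. It is also preserved by forward time shifts, which is what Part 2 requires.

### 4.3. Deadbeat Control with One Additional State

We need to know how $Z$ responds to an additional input. For a $C^1$ functional $U$, let $J_U(\phi)$ denote the atom at $\theta=0$ of the measure representing $DU(\phi)$. It depends continuously on $\phi$.

**Lemma 7.** *Let $F$ and $U$ be $C^1$ near $0$. Suppose that $U(w_t)=e^{Mt}U(w_0)$ along small solutions of $\dot w=F(w_t)$, for a constant matrix $M$. Let $w$ be a small solution of $\dot w=F(w_t)+e(t)$, with $e$ bounded and measurable. Then $t\mapsto U(w_t)$ is locally Lipschitz, and almost everywhere*
$$\tfrac{d}{dt}U(w_t)=MU(w_t)+J_U(w_t)e(t).$$

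*Proof.* Let $\tilde w$ be the unperturbed solution with $\tilde w_t=w_t$. Gronwall's inequality gives
$$w(t+\tau)-\tilde w(t+\tau)=\int_t^{t+\tau}e+O(\tau^2).$$
Since $U(\tilde w_{t+\tau})=e^{M\tau}U(w_t)$, the Lipschitz property follows, and
$$U(w_{t+\tau})-e^{M\tau}U(w_t)=DU(w_t)(w_{t+\tau}-\tilde w_{t+\tau})+o(\tau).$$
Let $t$ be a Lebesgue point of $e$. As $\tau\downarrow0$, the functions $(w_{t+\tau}-\tilde w_{t+\tau})/\tau$ remain bounded. They converge to $e(t)$ at $\theta=0$ and to zero at every other point. Dominated convergence completes the proof. ∎

Let $b:=B\nu$, and consider the linearized loop $\dot x=(L+B\,Dk(0))x_t+bv$. By Lemma 7, $z=DZ(0)x_t$ satisfies $\dot z=\Lambda z+J_Z(0)bv$. For $x=\mathsf N*\eta$ with $\eta$ smooth, (6) and (12) give $z=\mathrm j\eta$ and $v=P(\partial)\eta$. Consequently,
$$J_Z(0)b=e_n,\qquad \dot z=\Lambda z+e_nv. \tag{13}$$

**Theorem 8.** *Let Assumption 1 hold. For every $r\ge1$ and $h\in(0,\Delta]$, system (1) has a deadbeat controller for $(r,h)$.*

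*Proof.* Take $k$ and $Z$ from Theorem 6 with $P(s)=(s+1)^n$. Choose a nonzero, nonnegative $\omega\in C_c^\infty((0,h))$, and put $\gamma:=(\partial+1)^{n+1}\omega$. Given a scalar history $\chi$ and $c\in\mathbb R^n$, let $\zeta_0=\chi$ and
$$\zeta(t)=e^{-t}\Big(\chi(0)+\sum_{j=1}^nc_j\frac{t^j}{j!}\Big),\qquad t\ge0. \tag{14}$$
Then $(\gamma*\zeta)(t)=0$ for $t\ge h$. Let $x$ solve (1) from $x_0=\phi$ with
$$u=k(x_t)+\nu\,(\gamma*\zeta)(t). \tag{15}$$
The map $\mathcal E(\phi,\chi,c):=Z(x_h)$ is $C^r$ near $0$. We solve $\mathcal E=0$ for $c$.

To compute the linearization, define a bounded linear map $\mathcal J$ by $\mathcal J\zeta_t:=\mathrm j\big((\dot\omega+\omega)*\zeta\big)(t)$. For every continuous $\zeta$,
$$\tfrac d{dt}\mathcal J\zeta_t=\Lambda\mathcal J\zeta_t+e_n(\gamma*\zeta)(t).$$
Put $E(\phi,\chi):=DZ(0)\phi-\mathcal J\chi$. By (13), along the linearization of (1) and (15), and for every continuous $\zeta$,
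$$\tfrac d{dt}E(x_t,\zeta_t)=\Lambda E(x_t,\zeta_t). \tag{16}$$
Hence $D\mathcal E(0)(\phi,\chi,c)=e^{\Lambda h}E(\phi,\chi)+\mathcal J\zeta_h$.

For $\zeta$ as in (14), we have $\mathcal J\zeta_h=\mathrm j(\omega*p_c)(h)$, where $p_c(t):=e^{-t}\sum_{j=1}^nc_jt^{j-1}/(j-1)!$. The map $c\mapsto p_c$ is a bijection onto $\ker P(\partial)$. Convolution with $\omega$ is invertible on this kernel, because its only eigenvalue there is $\hat\omega(-1)>0$. Therefore $\mathcal J\zeta_h=\mathsf Mc$ for an invertible matrix $\mathsf M$.

The implicit function theorem gives a unique small solution $c=\mathbf c(\phi,\chi)$ of $\mathcal E=0$. It is of class $C^r$, and
$$D\mathbf c(0)=-\mathsf M^{-1}e^{\Lambda h}E. \tag{17}$$
The controller consists of (15) and
$$\dot\zeta=-\zeta+\mathbf c_1(x_t,\zeta_t). \tag{18}$$

To verify it, let $(x,\zeta)$ be given by (14) and (15) with $c=\mathbf c(\phi,\chi)$. After time $h$ the input is $k(x_t)$, and $Z(x_h)=0$. By (2), $Z(x_t)=0$ for $t\ge h$ and $x(t)=0$ for $t\ge T+h$. In particular, $\|(x_t,\zeta_t)\|\le Ce^{-t/2}\|(\phi,\chi)\|$.

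For each $t\ge0$, the future of $\zeta$ again has the form (14), with the small coefficients $c_j(t)=(\partial+1)^j\zeta(t)$. Since $Z(x_{t+h})=0$, uniqueness gives $c(t)=\mathbf c(x_t,\zeta_t)$. Thus (18) holds, and $(x,\zeta)$ is the closed-loop solution. ∎

## 5. Sliding Surfaces and Safe Stabilization

### 5.1. Construction of the Sliding Surface Functional

We consider two nominal closed loops.

- (a) The static loop of Theorem 6 with $P=(s+1)P_1$, where $P_1$ is any real monic Hurwitz polynomial of degree $n-1$. Its state is $w=x$.
- (b) The dynamic loop of Theorem 8. Its state is $w=(x,\zeta)$, and equation (18) is kept in what follows.

In both cases $u_{\mathsf e}(w_t)$ denotes the nominal control, and $\nu$ is the vector in (9). As usual for sliding modes, $\operatorname{sgn}0$ may take any value in $[-1,1]$.

**Theorem 9.** *Let Assumption 1 hold. In each case there are a $C^r$ functional $\mathbf U$ and a continuous row $\mathbf G$, defined near $0$ with $\mathbf U(0)=0$ and $\mathbf G(0)\nu=1$, such that along small solutions with bounded input,*
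$$\tfrac d{dt}\mathbf U(w_t)=-\mathbf U(w_t)+\mathbf G(w_t)\big(u-u_{\mathsf e}(w_t)\big)\quad\text{a.e.} \tag{19}$$
*Let $\mathrm K>0$, let $\delta$ be an unknown measurable disturbance with $|\delta|\le\mathrm K/4$, and let the input be*
$$u=u_{\mathsf e}+\nu\,\frac{\mathbf U-\mathrm K\operatorname{sgn}\mathbf U}{\mathbf G\nu}+\nu\,\delta(t). \tag{20}$$
*For small $w_0$, the solution exists, is unique and satisfies $\|w_t\|\le C\|w_0\|$. It reaches $\{\mathbf U=0\}$ at a time $t_*\le2|\mathbf U(w_0)|/\mathrm K$ and stays there.*

*In case (a), $x(t)=\pi(z(t))$ for $t\ge t_*+T$, where $z$ solves a linear ODE on an $(n-1)$-dimensional space with characteristic polynomial $P_1$. In case (b), $x(t)=0$ for $t\ge t_*+T+h$.*

*Proof.* In case (a), define the row $\ell$ by $\ell\,\mathrm j\eta=P_1(\partial)\eta$. Then $\ell\Lambda=-\ell$ and $\ell e_n=1$, and $\Lambda$ has characteristic polynomial $P_1$ on $\ker\ell$. Take $\mathbf U:=\ell Z$.

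In case (b), equation (14) shows that $\mathbf c_n(w_t)=e^{-t}\mathbf c_n(w_0)$ along the nominal loop. By (17), $D\mathbf c_n(0)=\ell E$ for a nonzero row $\ell$. Since $E$ is onto, (16) gives $\ell\Lambda=-\ell$. The pair $(\Lambda,e_n)$ is controllable, so $\ell e_n\ne0$. Take $\mathbf U:=\mathbf c_n/(\ell e_n)$.

In both cases Lemma 7 gives (19), where $\mathbf G$ is the $x$-part of $J_{\mathbf U}$ multiplied by $g$. Equation (13) gives $\mathbf G(0)\nu=1$.

Work in a ball where $\frac12\le\mathbf G\nu\le2$. Under (20),
$$\dot{\mathbf U}=-\mathrm K\operatorname{sgn}\mathbf U+\mathbf G\nu\,\delta.$$
So $|\mathbf U|$ decreases at a rate of at least $\mathrm K/2$ until it vanishes, and it then remains zero. If $|\mathbf U(w_0)|\le\mathrm K/2$, then $t_*\le1$ and $\int_0^{t_*}|u-u_{\mathsf e}|\le C|\mathbf U(w_0)|$. Gronwall's inequality gives $\|w_t\|\le C\|w_0\|$ on $[0,t_*]$, so the solution stays in the ball.

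We may carry out the constructions with $r\ge2$. Then $\mathbf G$ is $C^1$, and the solution exists and is unique up to $t_*$. After $t_*$, the input difference $u-u_{\mathsf e}$ is a multiple of $\nu$, so (19) forces $u=u_{\mathsf e}$ almost everywhere. This input is realized by the admissible value $\operatorname{sgn}0=\mathbf G\nu\,\delta/\mathrm K$. The remaining claims follow from Theorems 6 and 8, applied from time $t_*$. ∎

The functional $\mathbf U$ satisfies the transversality condition $\mathbf G\ne0$ of [1, Assumption 1] on a neighbourhood of the origin. For $m=1$ and $\delta=0$, the law (20) is the reaching law of [1, Theorem 8] applied to this functional.

### 5.2. Finite-Time Safe Stabilization

Let the safe set $\mathbb S\subset X$ contain a ball about the origin. This includes both the Razumikhin-type and the Krasovskii-type safe sets of [1] when the equilibrium is an interior point. The *safe domain of attraction* of a feedback is the set of histories whose solutions exist for all $t\ge0$, remain in $\mathbb S$ and converge to zero.

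**Theorem 10.** *Let Assumption 1 hold. Let $k_{\mathsf s}$ be a locally Lipschitz feedback on an open neighbourhood of $0$, with safe domain of attraction $\Omega$. Suppose that $k_{\mathsf s}$ is $C^1$ near $0$, that $k_{\mathsf s}(0)=0$, and that $\dot x=(L+B\,Dk_{\mathsf s}(0))x_t$ is exponentially stable. Fix $\varepsilon>0$, $r$, $P$ and $h$.*

(i) *There is a locally Lipschitz static feedback that equals $k_{\mathsf s}$ for $\|\phi\|\ge\varepsilon$, is exactly reducing near $0$, and has safe domain of attraction $\Omega$. Every solution from $\Omega$ lies on the $n$-dimensional manifold after a finite time.*

(ii) *There is a locally Lipschitz controller (3) that equals $u=k_{\mathsf s}(x_t)$, $\dot\zeta=-\zeta$ for $\|(x_t,\zeta_t)\|\ge\varepsilon$ and is deadbeat near $0$. For every $\xi\in\Omega$ and every initial history of $\zeta$, the state $x_t$ remains in $\mathbb S$, and $x$ and $u$ vanish after a finite time.*

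*Proof.* **First claim.** Exponential stability is an open property. By Proposition 1(i), we can choose $K^\circ$ in (9) so close to $Dk_{\mathsf s}(0)$ that the whole segment between them is stabilizing. Let $d$ be the characteristic function for $L+BK^\circ$, and let $k$ be the resulting feedback of Theorem 6. Then $Dk(0)=K^\circ+\nu K_P$.

Choose $\lambda_1>0$ such that $d(s)/s^n$ and $P(s)/s^n$ are within $\frac12$ of $1$ for $\operatorname{Re}s\ge\lambda_1$. Join $d$ to $P$ in three steps:

1. Follow $d(s+\lambda)$ as $\lambda$ increases from $0$ to $\lambda_1$.
2. Follow the segment from $d(s+\lambda_1)$ to $P(s+\lambda_1)$.
3. Follow $P(s+\lambda)$ as $\lambda$ decreases to $0$.

None of these functions has a zero in $\operatorname{Re}s\ge0$. Each is the transform of a distribution $\mathsf e$ admitted in (6), with coefficient measures that are Lipschitz in the parameter. By (7), we obtain a Lipschitz path $K_\sigma$ of stabilizing linear feedbacks with $K_0=Dk(0)$ and $K_1=Dk_{\mathsf s}(0)$. Put
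$$k_\sigma:=K_\sigma+(1-\sigma)(k-K_0)+\sigma(k_{\mathsf s}-K_1).$$

Apply Lemma 13 of the Appendix to $F_\sigma=f+gk_\sigma$. Take $\varepsilon'<\min(\varepsilon,\varepsilon_0)$ so small that the closed ball of radius $C\varepsilon'$ lies in $\mathbb S$ and the closed ball of radius $\varepsilon'$ lies in $\Omega$. Use the feedback $k_{\varsigma(\|\phi\|)}(\phi)$ in the latter ball and $k_{\mathsf s}$ outside it.

The old and new solutions coincide until they reach this ball. From then on, both are safe and converge to zero. So the two safe domains of attraction are equal. Each convergent solution eventually stays in the ball where the feedback equals $k$, and (2) applies from that time.

**Second claim.** Carry out the same construction with $P=(s+1)^n$, and adjoin $\dot\zeta=-\zeta$. Starting from the loop with feedback $k$, extend the path by two stages. First multiply the term $\nu(\gamma*\zeta)$ in (15) by a gain that increases from $0$ to $1$. Then do the same with the term $\mathbf c_1$ in (18).

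Before the last stage, every linearization is a cascade of exponentially stable systems. In the last stage, (16) shows that $E$ decays exponentially for every value of the gain. By (17), so does $\zeta$, and hence so does $x$. Lemma 13 therefore applies to the whole path, parametrized so that $\sigma=0$ is the deadbeat loop.

Outside the ball of radius $\varepsilon'$, the plant follows $k_{\mathsf s}$ and $\zeta$ decays. Every solution with $\xi\in\Omega$ thus reaches this ball safely. The rest of the argument is unchanged. ∎

**Remark 2.** The Sontag-type formulas in [1] need not be differentiable at the origin. If such a feedback is safe and convergent from $\xi$, one switch still gives safe convergence in finite time. When $x_t$ enters a sufficiently small ball, start the controller of Theorem 8 with zero $\zeta$-history. The hypotheses on $k_{\mathsf s}$ at the origin are what allow Theorem 10 to avoid the switch.

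### 5.3. Further Discussion

We now show that Assumption 1 is exactly the right condition on the linearization. Recall that the controllers in Definitions 1 and 2 have memory $\Delta$.

**Theorem 11.** *For a given pair $(L,B)$, the following statements are equivalent.*

(i) *Assumption 1 holds.*

(ii) *Every system (1) with this linearization has an exactly reducing feedback for every $(r,P)$.*

(iii) *Every system (1) with this linearization has a deadbeat controller for every $(r,h)$.*

*Proof.* Theorems 6 and 8 show that (i) implies (ii) and (iii). We show that both fail if either rank condition fails.

**Failure of (R1).** Let $p\ne0$ satisfy $pD(s_0)=0$ and $pB=0$. Consider the linear plant and the nonzero linear functional
$$\mathsf m(\phi):=p\phi(0)+p\int_{[0,\Delta]}\mu(d\tau)\int_{-\tau}^0e^{-s_0(\tau+\theta)}\phi(\theta)\,d\theta .$$
Differentiation gives $\mathsf m(x_t)=e^{s_0t}\mathsf m(\xi)$ for every input. This excludes (iii). Under (ii), we would have $\mathsf m(\psi(e^{\Lambda t}Z(\xi)))=e^{s_0t}\mathsf m(\xi)$ for $t\ge n\Delta$. Differentiating at $\xi=0$ gives $P(s_0)=0$, which cannot hold for every $P$.

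**Failure of (R2).** Let $p\ne0$ satisfy $pA=\lambda p$ and $pB=0$. Take
$$f(\phi)=L\phi+a(\phi)\phi(-\Delta),\qquad a(\phi):=\int_{-\Delta}^0|\phi(\theta)|^2d\theta,\qquad g\equiv B.$$
Fix $l\ge1$, and let $\dot w=F(w_t)$ be the closed loop under any static or dynamic $C^l$ controller of memory $\Delta$ that vanishes at $0$. We show that there are arbitrarily small solutions for which $x$ is not $C^{l+1}$ on $[(l-1)\Delta,\infty)$. For $r=n+1$, the choice $l=n$ then contradicts (ii), and the choice $l=n+1$ contradicts (iii).

Extend $p$ by zero on the controller state. Let $\mathcal A(w_t)$ be the atom of $DF(w_t)$ at $\theta=-\Delta$. Since $pB=0$ and $Da$ has no atoms,
$$p\,\mathcal A(w_t)=(\lambda+a(x_t))\,p. \tag{21}$$
Take $w_0(\theta)=q_0\sqrt{\theta+\Delta}$, where $q_0$ is a real vector with $pq_0\ne0$. Choose $q_0$ so small that the solution exists and is small up to time $(l+1)\Delta$. If $\lambda\ne0$, require also that $a(x_t)<|\lambda|$ on this interval.

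We claim the following for $0\le j\le l$. The solution is $C^j$ on $[(j-1)\Delta,(l+1)\Delta]$. On that interval, $w^{(j)}$ is $\frac12$-Hölder, and it is Lipschitz away from the left endpoint. Moreover, as $\tau\downarrow0$,
$$w^{(j)}((j-1)\Delta+\tau)-w^{(j)}((j-1)\Delta)=q_j\sqrt\tau+o(\sqrt\tau),\qquad pq_j\ne0. \tag{22}$$

This holds for $j=0$. Suppose that it holds for some $j<l$, and let $t\ge j\Delta$. If $j=0$, then $\dot w(t)=F(w_t)$. If $j\ge1$, the chain rule gives
$$w^{(j+1)}(t)=DF(w_t)(w^{(j)})_t+\rho_j(t),$$
where $\rho_j$ and $t\mapsto DF(w_t)$ are $C^1$. In both cases $w^{(j+1)}$ inherits the Hölder and Lipschitz properties, and its increment at $j\Delta$ is
$$DF(w_{j\Delta})\big[(w^{(j)})_{j\Delta+\tau}-(w^{(j)})_{j\Delta}\big]+o(\sqrt\tau).$$
The bracket divided by $\sqrt\tau$ is bounded. It tends to $q_j$ at $\theta=-\Delta$ and to zero elsewhere. Dominated convergence gives the expansion in (22) for $j+1$, with $q_{j+1}=\mathcal A(w_{j\Delta})q_j$.

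Since $pq_j\ne0$, the history $x_{j\Delta}$ is not zero, so $a(x_{j\Delta})>0$. By (21), $pq_{j+1}\ne0$. This completes the induction. For $j=l$, it shows that $x^{(l)}$ has no finite right derivative at $(l-1)\Delta$. ∎

The constants in Definitions 1 and 2 are also sharp.

**Proposition 12.**

(i) *Under any static $C^1$ feedback vanishing at $0$, the derivative at $0$ of the time-$t$ map has rank at least $n$. Hence such a feedback cannot send a neighbourhood of $0$ into a submanifold of dimension less than $n$ in a fixed time. In particular, the additional state in Theorem 8 cannot be omitted.*

(ii) *If $m=1$ and Assumption 1 holds, then no $C^1$ controller satisfies Definition 1 with $T$ replaced by a time $T'\in[0,T)$, or Definition 2 with $T+h$ replaced by such a time.*

*Proof.* (i) The characteristic function of the linearized closed loop has order at most one and is asymptotic to $s^n$ as $s\to+\infty$. If it has finitely many zeros, Hadamard's factorization shows that it is a polynomial of degree $n$. It therefore always has at least $n$ zeros, counted with multiplicity. The corresponding generalized eigenspaces have total dimension at least $n$, and the linearized semigroup is injective on their sum [24].

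(ii) Suppose that such a controller exists, and linearize the closed loop. Every history then admits a continuous input for (4) whose solution $x'$ satisfies $P(\partial)x'=0$ on $(T',\infty)$.

Choose $\eta\in W_n$ with $\sup\operatorname{supp}\eta=0$, put $x=\mathsf N*\eta$, and take $x'$ with $x'_0=x_0$. Since $x=0$ on $[T,\infty)$, Lemma 2(iii) gives $x'=x$. Then $x$ is analytic on $(T',\infty)$, and hence vanishes there. By Lemma 2(ii), $\eta=0$ on $[T'-T,\infty)$, a contradiction. ∎

## 6. Applications

### 6.1. Master-Slave System with an Unactuated Slave

We take the two-robot model of [1, Section 6.2] with constant delays, consider regulation to the origin, and remove the actuator of the slave:
$$\begin{aligned}\dot x_{\mathrm m}&=A_{\mathrm m}x_{\mathrm m}+\operatorname{diag}\{1,0.3\}\,x_{\mathrm m}(t-0.5)-0.5\,x_{\mathrm s}(t-0.2)+R_{\mathrm m}(x_t)+u,\\ \dot x_{\mathrm s}&=A_{\mathrm s}x_{\mathrm s}+\operatorname{diag}\{0.5,0.8\}\,x_{\mathrm s}(t-0.2)-0.3\,x_{\mathrm m}(t-0.5)+R_{\mathrm s}(x_t).\end{aligned}$$
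Here $n=4$ and $\Delta=0.5$. The matrices $A_{\mathrm m}$ and $A_{\mathrm s}$ are arbitrary, and $R_{\mathrm m}$ and $R_{\mathrm s}$ are arbitrary smooth terms of order at least two.

The lower block of $AB$ is $-0.3I$, so (R2) holds. If $pB=0$, then $p=(0,p_{\mathrm s})$, and the first block of $pD(s)$ is $0.3e^{-s/2}p_{\mathrm s}$. So (R1) holds as well. By Theorem 8, the actuator of the master alone brings both robots to rest in time $1.5+h$, from every small initial history.

### 6.2. Evaluation of the Feedback for Planar Systems

Consider
$$\dot x_1(t)=f_1(x(t),x(t-\Delta)),\qquad \dot x_2(t)=u,$$
where $f_1$ is smooth, vanishes at the origin, and has the linear part $\alpha_0x_1(t)+\beta_0x_2(t)+\alpha_1x_1(t-\Delta)+\beta_1x_2(t-\Delta)$. Assumption 1 says that $\beta_1\ne0$, and that $s-\alpha_0-\alpha_1e^{-s\Delta}$ and $\beta_0+\beta_1e^{-s\Delta}$ have no common zero.

Once the target family $x^z$ is known, the plan in (10) reduces to a shooting problem with two unknowns. Since $x=x^z$ on $[\Delta,\infty)$, we must have
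$$f_1\big(x^z(t+\Delta),x(t)\big)=\dot x_1^z(t+\Delta),\qquad 0\le t\le\Delta.$$
Because $\beta_1\ne0$, this equation determines $x_2(t)=\Phi(t,z,x_1(t))$. Substituting into the first state equation gives a scalar ODE for $x_1$ on $[0,\Delta]$, driven by the history $\phi$. The vector $z=Z(\phi)$ solves
$$\Phi(0,z,\phi_1(0))=\phi_2(0),\qquad x_1(\Delta)=x_1^z(\Delta).$$
The feedback is then
$$k(\phi)=\partial_t\Phi+\partial_{x_1}\Phi\cdot f_1(\phi(0),\phi(-\Delta)),$$
with the derivatives of $\Phi$ evaluated at $(0,z,\phi_1(0))$.

## 7. Conclusion

Under two generic rank conditions, time-invariant feedback removes all but $n$ degrees of freedom of a smooth nonlinear time-delay system in a fixed time near the equilibrium. One additional controller state brings the plant to rest. These constructions supply local sliding surface functionals whose sliding motion is known exactly. They also turn safe stabilization into finite-time safe stabilization when the given feedback is $C^1$ near an interior equilibrium and stabilizes the linearization.

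The reduction is local, the feedback is defined implicitly, and exactness relies on the model of the unmatched terms. Theorem 10 presupposes a safe stabilizing feedback and does not construct one. We leave open the size of the region on which the reduction holds, and how far (R2) can be weakened for nonlinear plants when the controller has memory longer than $\Delta$.

## Appendix A. Technical Lemma

The following lemma is a slow gain scheduling argument, with the logarithm of the norm as the scheduling variable.

**Lemma 13.** *Let $F_\sigma(\phi)$ be Lipschitz in $(\sigma,\phi)$ for $\sigma\in[0,1]$ and small $\phi$. Suppose that $F_\sigma(\phi)=L_\sigma\phi+o(\|\phi\|)$ uniformly in $\sigma$, where $\sigma\mapsto L_\sigma$ is norm continuous and each system $\dot w=L_\sigma w_t$ is exponentially stable. Then there are $C,c_0,\varepsilon_0>0$ with the following property. For any $\varepsilon'>0$, let*
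$$\varsigma(a):=\min\{1,\max\{0,\,1+c_0\ln(a/\varepsilon')\}\},\qquad\varsigma(0):=0.$$
*Every solution of $\dot w=F_{\varsigma(\|w_t\|)}(w_t)$ with $\|w_0\|\le\varepsilon_0$ satisfies $\|w_t\|\le C\|w_0\|$ and converges to zero.*

*Proof.* For each $\sigma$, the semigroup of $L_\sigma$ has norm less than $\frac14$ at some positive integer time, and the same holds for nearby $\sigma$. Take a finite cover of $[0,1]$ and a common multiple $t_1$ of the corresponding times. All the semigroups then have norm at most $\frac14$ at time $t_1$.

By Gronwall's inequality, $\|w_t\|\le C\|w_0\|$ on $[0,t_1]$ for small $w_0$, with $C\ge1$ independent of $c_0$ and $\varepsilon'$. Suppose that $w_0\neq0$ and that $\|w_t\|>\|w_0\|/2$ throughout $[0,t_1]$. Then $\varsigma(\|w_t\|)$ stays within $c_0\ln(2C)$ of its initial value $\sigma_0$. Hence
$$\dot w=L_{\sigma_0}w_t+e(t),\qquad |e(t)|\le\epsilon\|w_0\|,$$
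where $\epsilon\to0$ as $(c_0,\varepsilon_0)\to0$, uniformly in $\sigma_0$ and $\varepsilon'$. For small $c_0$ and $\varepsilon_0$, Gronwall's inequality gives $\|w_{t_1}\|\le\|w_0\|/2$, a contradiction.

So the norm halves within time $t_1$, and it is at most $C\|w_0\|$ in the meantime. Iterating proves both claims. If the halving times accumulate at a finite time, the history is zero at that time and remains zero. ∎
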